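\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\law}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Exactly normal Monte Carlo estimates and exact diffusions from samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2,\ldots$ be independent draws from an unknown distribution with mean $\mu$ on a known compact set $K\subset\real^d$. This work uses a random number of the draws to build an estimate that is exactly normal, with mean $\mu$ and a prescribed covariance $s^2I$. Apart from an arbitrarily small additive constant, the average number of draws is at most $D^2/(2s^2)+w/s$, where $D$ is the diameter of $K$ and $w$ is its Gaussian width. For every $K$, every $s$, and every input distribution, the method is within a factor of 6 of the best possible. The estimate is the endpoint of a diffusion steered by a reweighted pool of samples. The same construction gives exact sample paths of diffusions whose drift is an unknown expectation. For instance, the Langevin diffusion for the mean of a random convex 1-Lipschitz function can be run for time $t$, with no error in its law, from about $2t+\sqrt{dt}$ draws of the function. This is also optimal up to a constant factor.
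\end{abstract}

\section{Introduction}

A Monte Carlo algorithm turns independent, identically distributed (iid) samples $X_1,\ldots,X_T$ into an estimate $\hat\mu$ of their mean $\mu$. The number $T$ may be random. Samples are usually expensive and auxiliary randomness is cheap, so the cost of the algorithm is taken to be $\mean[T]$.

Huber~\cite{huber2014} observed that the cheap randomness can reshape the error. Multiplying a sample average by an independent uniform variable improves its worst case tail bounds, and so lowers the cost of an $(\epsilon,\delta)$-randomized approximation scheme. The best leading constant for such schemes is now known~\cite{catoni2012,huber2017,leev2020}. A broader question raised by the idea is how far the reshaping can go. Can randomization erase everything about the input distribution except its mean, and leave an error that is exactly normal? If so, at what cost?

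Let $K\subset\real^d$ be compact, and let $Z$ denote a standard normal vector in $\real^d$. Call an algorithm an \emph{exact normal estimate at scale $s$} if, for every distribution of $X$ on $K$, it halts with probability 1 and
\begin{equation}
\hat\mu\sim\mu+sZ .
\end{equation}
Such an estimate is unbiased, has independent errors in its coordinates, and gives exact confidence sets of every shape at every level. Any procedure designed for normal data can be applied to it with no approximation.

The cost turns out to depend on two features of $K$, its diameter $D$ and its Gaussian width
\[
w=\mean\Big[\max_{x\in K}\ip{x}{Z}\Big].
\]
For a distribution on $K$, let $\sigma^2=\mean\|X-\mu\|^2$ and $R=\max_{x\in K}\|x-\mu\|$. Note that $\sigma\le R$ and $D/2\le R\le D$.

\begin{theorem}
\label{THM:normal}
For every compact $K\subset\real^d$ and all $s,\eta>0$, there is an exact normal estimate at scale $s$ such that for every distribution on $K$,
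\begin{equation}
\mean[T]\le\frac{R^2+\sigma^2}{2s^2}+\frac ws+\eta\le\frac{D^2}{2s^2}+\frac ws+\eta .
\end{equation}
Conversely, every exact normal estimate at scale $s$ has
\begin{equation}
\mean[T]\ge\max\Big\{\frac{R^2}{5s^2},\frac ws\Big\}
\end{equation}
for every distribution on $K$, and has $\mean[T]\ge D^2/(4s^2)$ for some distribution on $K$.
\end{theorem}

Ignoring $\eta$, the new estimate is within a factor of 6 of optimal at each input, and within a factor of 3 in the worst case. When $w/s$ dominates, its leading constant is the best possible. Here are three examples.

\begin{center}
\begin{tabular}{ll}
\toprule
$K$ & Bound on $\mean[T]-\eta$\\
\midrule
The interval $[0,1]$ & $1/(2s^2)+1/(s\sqrt{2\pi})$\\
The $d$ coordinate vectors (rolls of a die) & $1/s^2+\sqrt{2\ln d}/s$\\
The unit ball of $\real^d$ & $2/s^2+\sqrt d/s$\\
\bottomrule
\end{tabular}
\end{center}

In the last two, running a one dimensional method on each coordinate with fresh samples would take order $d/s^2$ draws.

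The method actually produces a whole Brownian path with drift $\mu$, and it continues to work when the drift depends on the path. An important case is the Langevin diffusion for a function that is known only through samples.

\begin{theorem}
\label{THM:langevin}
Let $\{U_x\}$ be a measurable family of convex 1-Lipschitz functions on $\real^d$ with $U_x(0)=0$, and let $t,\eta>0$. There is an algorithm that, for every distribution of $X$, outputs a path with exactly the law of the solution to
\[
dY_u=-\nabla\bar U(Y_u)\,du+dB_u,\qquad Y_0=0,\quad 0\le u\le t,
\]
where $\bar U=\mean[U_X]$ and $B$ is standard Brownian motion. It uses
\begin{equation}
\mean[T]\le 2t+\sqrt t\,\mean\|Z\|+\eta\le 2t+\sqrt{dt}+\eta .
\end{equation}
For the family of linear 1-Lipschitz functions, every such algorithm has $\mean[T]\ge\max\{t,\sqrt t\,\mean\|Z\|\}$ for some input.
\end{theorem}

No smoothness of the $U_x$ is needed.

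To state the result for arbitrary drifts, consider continuous paths $Y$ in $\real^d$ on $[0,t]$ with $Y_0=0$. A \emph{drift} is a bounded predictable $\real^d$-valued process, so its value at time $u$ is a function of the path up to time $u$. Write $\law_c$ for the law of the solution to $dY=c\,du+dB$. Suppose that each point $x$ of a sample space $\cX$ comes with a drift $b(x)$, and that $X$ has distribution $P$. Define
\[
\bar b=\int b(x)\,P(dx),\qquad A(x)=\int_0^t\|b_u(x)-\bar b_u\|^2du,\qquad V=\int A(x)\,P(dx),
\]
and, with $dB=dY-\bar b\,du$,
\[
G(x)=\int_0^t\ip{\bar b_u-b_u(x)}{dB_u}.
\]

\begin{theorem}
\label{THM:general}
Let $\cX$ be finite, and set
\[
C(P)=\mean\Big[\max_{x}\big\{G(x)+\tfrac12A(x)\big\}+\tfrac12V\Big],\qquad Y\sim\law_{\bar b}.
\]
For each $\eta>0$ there is an algorithm that, for every $P$, outputs $Y\sim\law_{\bar b}$ with $\mean[T]\le C(P)+\eta$. It builds the path forward in time, and uses the drifts only along the part already built.

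Conversely, consider any algorithm that outputs $Y\sim\law_{\bar b}$ for every $P$. If $A(x)\le A^*$ for all $x$ and all paths, then
\begin{equation}
\mean[T]\ge\frac{C(P)-1/2}{2\ln(2+A^*)+5/2}.
\end{equation}
\end{theorem}

These theorems count only draws of $X$. Drawing from a fully specified distribution, such as that of a diffusion with known coefficients, is free. For estimating a mean in the unit ball, Section~\ref{SEC:time} shows that the rest of the work can also be done exactly, in polynomial expected time.

\section{Estimating $\mu$}

\subsection{Earlier methods}

The simplest approach adds $sZ$ to the average of $n$ samples. By convexity, the relative entropy from the result to the law of $\mu+sZ$ is at most $\sigma^2/(2ns^2)$. However, Cram\'er's decomposition theorem says that no independent noise can make a bounded, nonconstant average exactly normal. The rejection kernels of~\cite{brennanbh2018}, which turn coins into normals, are likewise approximate. The recent intervals of~\cite{martinezr2026,ramdasm2026} are valid for every sample size, but match the normal intervals only in the limit.

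One exact error law is well known. For $X\in[0,1]$, the Gamma Bernoulli approximation scheme of Huber~\cite{huber2013} makes $\mu/\hat\mu$ a gamma variable whose law does not depend on the input. It rests on thinning a one dimensional Poisson process. Bernoulli factories~\cite{keaneo1994,nacup2005} turn coins of bias $p$ into coins of bias exactly $f(p)$. Li and Liu~\cite{lil2026} reproduce one statistical experiment exactly by sampling sequentially from another, with a cost bound that contains a constant depending on the two experiments. These results do not say how the cost of an exact normal estimate depends on the dimension or on $K$.

For diffusions, stochastic gradient Langevin dynamics~\cite{wellingt2011} replaces the drift by a minibatch average, which changes the law of the process. Several subsampling methods keep the stationary distribution exact~\cite{maclaurina2014,bierkensfr2019,zhangd2019}, but they follow different dynamics. The exact algorithms of~\cite{beskosr2005,beskospr2006} give the correct path law for a drift that is known.

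Two earlier ideas are used below. A Poisson minibatch whose intensity is a constant plus a log likelihood term appears in the work of Zhang and De Sa~\cite{zhangd2019}. The way the minibatch stays hidden behind the path is an intertwining in the spirit of Rogers and Pitman~\cite{rogersp1981}. What is new is a rule for adding and removing samples that keeps the minibatch Poisson as the path moves, without ever redrawing it.

\subsection{The new estimate}

Let $\cX$ be a standard Borel space, and let the drifts $b(x)$ be jointly measurable and uniformly bounded. For Theorem~\ref{THM:normal}, the case to keep in mind is $b(x)=x$ and $t=s^{-2}$. If $Y\sim\law_\mu$, then $Y_t/t\sim\mu+sZ$.

For a drift $c$, define the log likelihood
\[
L_u(c)=\int_0^u\ip{c_r}{dY_r}-\frac12\int_0^u\|c_r\|^2dr,
\]
and abbreviate $L_u(b(x))$ to $L_u(x)$. Expanding the squares gives
\begin{equation}
\label{EQN:GA}
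L_t(\bar b)-L_t(x)=G(x)+\tfrac12A(x).
\end{equation}
Identities between such processes hold almost surely under Wiener measure, and hence under every $\law_c$.

An informal picture explains the algorithm. It holds a pool of samples. Suppose that, given the path so far, the pool is a Poisson point process with intensity $\ell(x)P(dx)$ for a known function $\ell$. Then the sum of $b(x)/\ell(x)$ over the pool has conditional mean $\bar b$. If this sum steers $Y$, an observer who sees only $Y$ sees the drift $\bar b$.

The difficulty is that the motion of $Y$ reveals something about the pool. First, samples that point along the motion become more likely. This is handled by letting $\ell(x)$ move with $L_u(x)$. Second, two samples that point the same way compete to explain the motion, so they become less likely to be present together. This is repaired by discarding pairs that disagree and adding fresh samples.

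The intensity must stay positive. Given a constant $H_0$, a drift $a$, and a bounded predictable process $\lambda\ge0$, let
\begin{equation}
\label{EQN:ceiling}
H_u=H_0+\int_0^u\lambda_r\,dr-L_u(a),\qquad \ell_u(x)=H_u+L_u(x).
\end{equation}
Call $H$ a \emph{ceiling} if $\ell_u(x)$ is bounded below by a positive constant, uniformly in $u$ and $x$. A ceiling is chosen without knowing $P$.

For a sample $x_i$, write $\ell_i=\ell_u(x_i)$ and $v_i=b_u(x_i)-a_u$, where $u$ is the current time. Let $S$ be the set of indices of the samples in the pool. The \emph{pool algorithm} starts with a Poisson number of samples, with mean $H_0$, and follows three rules until time $t$.
\begin{enumerate}
\item Move $Y$ as a diffusion with identity covariance and drift $a+\theta(S)$, where
\[
\theta(S)=\sum_{i\in S}\frac{v_i}{\ell_i}.
\]
\item Draw a fresh sample and add it to the pool at rate
\[
\beta(S)=\lambda+\sum_{i\in S}\frac{\|v_i\|^2}{2\ell_i}.
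\]
\item Discard each pair $\{i,j\}\subseteq S$ at rate
\[
\gamma_{ij}=\frac{\|v_i-v_j\|^2}{2\ell_i\ell_j}.
\]
\end{enumerate}
For a fixed pool the drift and the rates are bounded, so the process is well defined in law from each jump to the next.

\begin{lemma}
\label{LEM:main}
For every ceiling and every $P$, the pool algorithm makes finitely many jumps with probability 1, and $Y\sim\law_{\bar b}$. Given $Y$, the final size of the pool and the number of discarded pairs are independent Poisson variables with means $\int\ell_t\,dP$ and $V/2$. Moreover,
\begin{equation}
\label{EQN:cost}
\mean[T]=\mean\big[H_t+L_t(\bar b)+\tfrac12V\big]
=\mean\Big[H_t+\frac12\int_0^t\!\!\int\|b_u(x)\|^2P(dx)\,du\Big].
\end{equation}
\end{lemma}

All the upper bounds come from this lemma, whose proof is in Section~\ref{SEC:proof}. What remains is to find low ceilings.

\subsection{Choosing the ceiling}

Any ceiling exceeds $-L_u(x)$ for every $x$. For a finite family of drifts, this is essentially the only constraint.

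\begin{lemma}
\label{LEM:softmax}
Suppose each $b(x)$ is a convex combination of drifts $c_1,\ldots,c_m$, with weights that depend only on $x$. Then for each $\eta>0$ there is a ceiling with $H_t\le\eta+\max_k\{-L_t(c_k)\}$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $\kappa^{-1}\ln m\le\eta/2$, and let
\[
H_u=\frac\eta2+\frac1\kappa\ln\sum_{k=1}^m e^{-\kappa L_u(c_k)}.
\]
Then $H_u-\max_k\{-L_u(c_k)\}$ lies in $[\eta/2,\eta]$. Since $L_u$ is concave in the drift, $\ell_u(x)\ge\eta/2$.

Let $\pi_k$ be probabilities proportional to $e^{-\kappa L_u(c_k)}$, and let $a=\sum_k\pi_kc_k$. It\^o's formula gives
\[
dH=-\ip{a}{dY}+\frac12\sum_k\pi_k\|c_k\|^2du+\frac\kappa2\sum_k\pi_k\|c_k-a\|^2du .
\]
This has the form~\eqref{EQN:ceiling} with $\lambda=\frac{1+\kappa}2\sum_k\pi_k\|c_k-a\|^2$, which is bounded and nonnegative.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{THM:general}]
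Let the $c_k$ be the drifts $b(x)$ themselves, and combine Lemma~\ref{LEM:softmax} with~\eqref{EQN:GA} and~\eqref{EQN:cost}. Every quantity used at time $u$ is determined by the samples, the path, and the values of the drifts up to time $u$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{THM:normal}]
Take $b(x)=x$ and $t=s^{-2}$, and output $Y_t/t$. Let $c_1,\ldots,c_m$ be the vertices of a polytope that contains $K$ and lies within distance $\zeta$ of the convex hull of $K$. Here $V=t\sigma^2$. Using Lemma~\ref{LEM:softmax} with $\eta/2$,
\begin{align*}
\mean[T]&\le\mean\max_k\Big\{\ip{\mu-c_k}{B_t}+\frac t2\|c_k-\mu\|^2\Big\}+\frac{t\sigma^2}2+\frac\eta2\\
&\le\sqrt t\,(w+\zeta\sqrt d)+\frac t2\big((R+\zeta)^2+\sigma^2\big)+\frac\eta2 .
\end{align*}
Since $R\le D$, a small enough $\zeta$ gives the first bound for all $P$ at once. The second follows from $R^2+\sigma^2=\max_{x\in K}\mean\|X-x\|^2\le D^2$.
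\end{proof}

The convex Lipschitz functions form an infinite dimensional family, but one simple ceiling covers all of them.

\begin{lemma}
\label{LEM:convex}
Let $b_u(x)=-\nabla U_x(Y_u)$, where each $U_x$ is convex and 1-Lipschitz, and the gradient is set to 0 where it does not exist. Then for each $\eta>0$,
\[
H_u=\eta+\sqrt{\eta^2+\|Y_u\|^2}+u/2
\]
is a ceiling, with $\ell_u(x)\ge\eta$.
\end{lemma}

\begin{proof}
If $U_x$ is smooth, It\^o's formula and $\Delta U_x\ge0$ give
\[
\int_0^u\ip{\nabla U_x(Y_r)}{dY_r}=U_x(Y_u)-U_x(0)-\frac12\int_0^u\Delta U_x(Y_r)\,dr\le\|Y_u\|.
\]
For general $U_x$, convolve with smooth kernels of shrinking support. The gradients are bounded by 1 and converge Lebesgue almost everywhere. Since $Y_r$ has a density, the stochastic integrals converge in $L^2$ under Wiener measure, and the bound $\|Y_u\|$ persists. Hence $L_u(x)\ge-\|Y_u\|-u/2$, and so $\ell_u(x)\ge\eta$.

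Let $h(y)=\sqrt{\eta^2+\|y\|^2}$. By It\^o's formula, $H$ has the form~\eqref{EQN:ceiling} with
\[
a=-\nabla h(Y),\qquad\lambda=\tfrac12\big(\Delta h(Y)+1-\|\nabla h(Y)\|^2\big).
\]
Since $\|\nabla h\|\le1$ and $0\le\Delta h\le d/\eta$, both are bounded and $\lambda\ge0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{THM:langevin}]
By Fubini's theorem and dominated convergence, $\mean[\nabla U_X]=\nabla\bar U$ almost everywhere. So $\law_{\bar b}$ is the required law. Use Lemma~\ref{LEM:convex} with $\eta/2$. The second form of~\eqref{EQN:cost} gives $\mean[T]\le\eta+\mean\|Y_t\|+t$, and $\mean\|Y_t\|\le t+\sqrt t\,\mean\|Z\|$.
\end{proof}

\subsection{Two applications}

\paragraph{Adaptive questions.} Suppose $|\cX|=m$, and a user asks for the means of functions $f_1,\ldots,f_k$ on $\cX$, choosing each after seeing the earlier answers. Reusing samples here ordinarily biases the answers~\cite{dworkfhprr2015}. Assume that $\sum_jf_j(x)^2\le1$ for every $x$, whatever the answers are.

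Run the pool algorithm with $d=1$ and $b_u(x)=f_j(x)/s$ for $u\in(j-1,j]$, and give $s(Y_j-Y_{j-1})$ as the $j$th answer. By Lemma~\ref{LEM:main} this equals $\int f_j\,dP+sZ_j$, where $Z_j$ is standard normal and independent of all earlier answers. So the user cannot tell that any sample was reused.

To bound the cost, note that the Cauchy--Schwarz inequality gives $-L_k(x)\le-\int_0^kb(x)\,dB+3/(2s^2)$. Each of these $m$ stochastic integrals has moment generating function at most $\exp(z^2/(2s^2))$ at $z$, so their expected maximum is at most $\sqrt{2\ln m}/s$. Lemma~\ref{LEM:softmax} and~\eqref{EQN:cost} now give
\[
\mean[T]\le 2/s^2+\sqrt{2\ln m}/s+\eta,
\]
however large $k$ is.

\paragraph{Approximate counting.} Self-reducibility~\cite{jerrumvv1986} often writes a count in terms of a product $\mu=p_1\cdots p_k$, where $p_i\in[1/2,1]$ and an exact sampler supplies coins of bias $p_i$. The function $-\frac12\ln p$ is real analytic and takes values in $(0,1)$ near $[1/4,1/2]$. So by~\cite{nacup2005} it has a Bernoulli factory with a bounded expected number of flips on that interval.

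Apply the factory to coins of bias $p_i/2$, with $i$ uniform. This gives a coin of bias $\nu=(k\ln2-\ln\mu)/(2k)$. If $\hat\nu$ is an exact normal estimate of $\nu$ at scale $s/(2k)$, then
\[
2^k\exp(-2k\hat\nu)\sim\mu e^{sZ}.
\]
For $\epsilon,\delta\le1/2$, the choice $s=\ln(1+\epsilon)/\sqrt{2\ln(\delta^{-1})}$ gives an $(\epsilon,\delta)$-randomized approximation scheme. It uses the usual $O(k^2\epsilon^{-2}\ln(\delta^{-1}))$ flips on average, and $\hat\mu/\mu$ is exactly lognormal.

\section{Proof of Lemma~\ref{LEM:main}}
\label{SEC:proof}

The argument has three steps.
\begin{enumerate}
\item Find a recursion that determines the joint density of the path, the pool, and the discarded pairs. (Lemma~\ref{LEM:recursion}.)
\item Show that the recursion is solved by a product with one factor for each pooled sample and one for each discarded pair. (Lemma~\ref{LEM:product}.)
\item Sum the product over all pools and pairs.
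\end{enumerate}

Two standard facts are needed (see~\cite{karatzass1991} and~\cite[Chapter IV]{protter2005}).

\begin{fact}[Girsanov's theorem]
\label{FACT:girsanov}
For a drift $c$, the equation $dY=c\,du+dB$ has a weak solution that is unique in law. On paths up to time $u$, its density with respect to Wiener measure is $\exp(L_u(c))$.
\end{fact}

\begin{fact}[Stochastic Fubini theorem]
\label{FACT:fubini}
For a uniformly bounded, jointly measurable family of drifts, $\int_0^u\ip{b(x)}{dY}$ has a version that is jointly measurable and continuous in $u$. Its integral against $P(dx)$ is $\int_0^u\ip{\bar b}{dY}$.
\end{fact}

Take $\law_a$ as the reference measure, so that $\tilde Y_u=Y_u-\int_0^ua_r\,dr$ is a Brownian motion. Let $\Lambda_u=H_0+\int_0^u\lambda_r\,dr$. Then $\ell_u(x)=\Lambda_u+L_u(x)-L_u(a)$, which gives
\begin{equation}
\label{EQN:dl}
d\ell_i=\lambda\,du+\ip{v_i}{d\tilde Y}-\tfrac12\|v_i\|^2du .
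\end{equation}

A \emph{state} $\xi=(x_1,\ldots,x_n;M)$ consists of the $n$ samples drawn so far and the set $M$ of disjoint pairs of indices that have been discarded. The pool $S$ is the set of the other indices. Keep the samples in random order by inserting each new one at a uniformly chosen position in the list.

A state can be entered in two ways. For $j\in S$, it can come from the state $\xi^{-j}$ in which $x_j$ has not been drawn. For $\{i,j\}\in M$, it can come from the state $\xi^{ij}$ in which $i$ and $j$ are still in the pool. For a function $\rho$ of states, define the inflow
\[
I[\rho](\xi)=\sum_{j\in S}\rho(\xi^{-j})\,\beta(S\setminus\{j\})+\sum_{\{i,j\}\in M}\rho(\xi^{ij})\,\gamma_{ij}.
\]
The total rate of leaving $\xi$ is $q(S)=\beta(S)+\sum_{\{i,j\}\subseteq S}\gamma_{ij}$. For fixed $\xi$, both $\theta(S)$ and $q(S)$ are bounded functions of the path on all of $[0,t]$. Set
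\[
\cE_u(\xi)=\exp\Big(\int_0^u\ip{\theta(S)}{d\tilde Y}-\int_0^u\big[\tfrac12\|\theta(S)\|^2+q(S)\big]dr\Big).
\]

\begin{lemma}
\label{LEM:recursion}
Consider the event that at time $u$ exactly $n$ samples have been drawn and the discarded pairs are $M$. On this event, the path up to time $u$ and the samples have a joint density $\rho_u(\xi)$ with respect to $\law_a\times P^n/n!$, and
\begin{equation}
\label{EQN:recursion}
\rho_u(\xi)=\cE_u(\xi)\Big(\rho_0(\xi)+\int_0^u\frac{I[\rho_r](\xi)}{\cE_r(\xi)}\,dr\Big).
\end{equation}
Here $\rho_0(\xi)=e^{-H_0}H_0^n$ if $M$ is empty, and $\rho_0(\xi)=0$ otherwise. These equations have only one solution.
\end{lemma}

\begin{proof}
The value of $\rho_0$ comes from the Poisson number of initial samples. Every jump raises $n+|M|$ by one, so use induction on $n+|M|$.

Suppose the algorithm is in state $\xi$ at time $r$, and condition on the history up to $r$. Until the next jump the drift is $a+\theta(S)$, and the jump occurs at rate $q(S)$. By Fact~\ref{FACT:girsanov}, on the event of no jump in $(r,u]$, the continuation of the path has density $\cE_u(\xi)/\cE_r(\xi)$ with respect to its conditional law under $\law_a$.

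Next consider jumps into $\xi$ at time $r$, with densities taken with respect to $dr\times\law_a\times P^n/n!$. Discarding $\{i,j\}$ contributes $\rho_r(\xi^{ij})\gamma_{ij}$. A fresh sample has law $P$ and lands in position $j$ with probability $1/n$. This changes the reference measure $P^{n-1}/(n-1)!$ into $P^n/n!$, so the contribution is $\rho_r(\xi^{-j})\beta(S\setminus\{j\})$. The total is $I[\rho_r](\xi)$.

To be in state $\xi$ at time $u$, the algorithm must either start there or enter at some time $r$, and then stay. This gives~\eqref{EQN:recursion}. The inflow involves only states with smaller $n+|M|$, so the solution is unique.
\end{proof}

For two samples, let $m_u(x,x')=\frac12\int_0^u\|b_r(x)-b_r(x')\|^2dr$.

\begin{lemma}
\label{LEM:product}
The solution to~\eqref{EQN:recursion} is
\begin{equation}
W_u(\xi)=e^{-\Lambda_u}\prod_{i\in S}\ell_u(x_i)\prod_{\{i,j\}\in M}m_u(x_i,x_j).
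\end{equation}
\end{lemma}

\begin{proof}
At time 0, $\Lambda_0=\ell_0(x)=H_0$ and $m_0=0$, so $W_0=\rho_0$.

Let $F=e^{-\Lambda}\prod_{i\in S}\ell_i$. By~\eqref{EQN:dl} and It\^o's product rule,
\[
\frac{dF}F=\ip{\theta(S)}{d\tilde Y}+\Big[-\lambda+\sum_{i\in S}\frac{\lambda-\frac12\|v_i\|^2}{\ell_i}+\sum_{\{i,j\}\subseteq S}\frac{\ip{v_i}{v_j}}{\ell_i\ell_j}\Big]du .
\]
Since $2\ip{v_i}{v_j}=\|v_i\|^2+\|v_j\|^2-\|v_i-v_j\|^2$, the last sum equals
\[
\sum_{j\in S}\frac1{\ell_j}\sum_{i\in S\setminus\{j\}}\frac{\|v_i\|^2}{2\ell_i}-\sum_{\{i,j\}\subseteq S}\gamma_{ij}.
\]
Collecting terms,
\[
\frac{dF}F=\ip{\theta(S)}{d\tilde Y}-q(S)\,du+\sum_{j\in S}\frac{\beta(S\setminus\{j\})}{\ell_j}\,du .
\]

Now $W(\xi)/\ell_j=W(\xi^{-j})$ for $j\in S$. The other factors of $W$ have finite variation, with $dm(x_i,x_j)=\ell_i\ell_j\gamma_{ij}\,du$. Replacing the factor $m(x_i,x_j)$ by $\ell_i\ell_j$ turns $W(\xi)$ into $W(\xi^{ij})$. Therefore
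\[
dW(\xi)=W(\xi)\big[\ip{\theta(S)}{d\tilde Y}-q(S)\,du\big]+I[W](\xi)\,du .
\]
The process $\cE(\xi)$ solves the same equation without the last term. Hence $d(W/\cE)=(I[W]/\cE)\,du$, which is~\eqref{EQN:recursion}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:main}]
Write $\bar\ell=\int\ell_t\,dP$. Fact~\ref{FACT:fubini} and the identity
\begin{equation}
\label{EQN:variance}
\int\|b(x)\|^2P(dx)=\|\bar b\|^2+\int\|b(x)-\bar b\|^2P(dx)
\end{equation}
give
\[
\bar\ell=H_t+L_t(\bar b)-\frac V2,\qquad\iint m_t(x,x')\,P(dx)P(dx')=V .
\]

Suppose the final pool has $k$ samples and $j$ pairs were discarded, so that $n=k+2j$. There are $n!/(k!\,j!\,2^j)$ choices for $M$. Sum $W_t$ over these choices, and integrate against $P^n/n!$. The joint density of $(Y,k,j)$ with respect to $\law_a$ and counting measure is then
\begin{equation}
\label{EQN:joint}
e^{-\Lambda_t}\,\frac{\bar\ell^{\,k}}{k!}\,\frac{(V/2)^j}{j!}.
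\end{equation}
Since $\Lambda_t=H_t+L_t(a)$, the sum of~\eqref{EQN:joint} over $k$ and $j$ is
\[
\exp(-\Lambda_t+\bar\ell+V/2)=\exp\big(L_t(\bar b)-L_t(a)\big)=\frac{d\law_{\bar b}}{d\law_a}.
\]
Only runs with finitely many jumps have been counted, and they already have total probability 1. So the algorithm halts, and $Y\sim\law_{\bar b}$.

The form of~\eqref{EQN:joint} shows that, given $Y$, the counts $k$ and $j$ are independent Poisson variables with means $\bar\ell$ and $V/2$. As $T=k+2j$, it follows that $\mean[T\mid Y]=\bar\ell+V$. This is the first form of~\eqref{EQN:cost}. The second follows from~\eqref{EQN:variance}, because under $\law_{\bar b}$ the variables $L_t(\bar b)$ and $\frac12\int_0^t\|\bar b\|^2du$ have the same mean.
\end{proof}

\section{Lower bounds}

An algorithm that has taken $T$ samples can easily have missed a point of probability much less than $1/T$. If its output is exact, the output must nevertheless respond to that point, whichever point it is.

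\begin{lemma}
\label{LEM:lower}
Suppose an algorithm outputs $Y\sim\law_{\bar b}$ for every $P$. Then for every $P$, every $x$, and every $\alpha\in(0,1)$, with probability 1,
\begin{equation}
\label{EQN:lower}
\mean[T\mid Y]\,\ln\frac1{1-\alpha}\ge\alpha G(x)+\frac{\alpha^2}2A(x).
\end{equation}
In particular $\mean[T\mid Y]\ge G(x)$ with probability 1, and $\mean[T]\ge\mean[A(x)]/5$.

The same holds for an exact normal estimate $\hat\mu=\mu+sZ$, with $\hat\mu$ in place of $Y$, $G(x)=\ip{\mu-x}{Z}/s$, and $A(x)=\|x-\mu\|^2/s^2$.
\end{lemma}

\begin{proof}
Let $P'=(1-\alpha)P+\alpha\delta_x$. Samples from $P'$ can be made by replacing each sample from $P$ with $x$, independently with probability $\alpha$. If none of the first $T$ samples is replaced, the two runs of the algorithm agree. So for every measurable set $E$ of outputs,
\[
\prob_{P'}(Y\in E)\ge\mean_P\big[(1-\alpha)^T;\,Y\in E\big].
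\]
Under $P'$ the drift is $\bar b+\alpha(b(x)-\bar b)$. By Fact~\ref{FACT:girsanov}, the output law under $P'$ has density $\exp(-\alpha G(x)-\alpha^2A(x)/2)$ with respect to the output law under $P$. The same formula holds for the two normal laws of $\hat\mu$. Therefore
\[
\mean\big[(1-\alpha)^T\mid Y\big]\le\exp\big(-\alpha G(x)-\alpha^2A(x)/2\big),
\]
and Jensen's inequality gives~\eqref{EQN:lower}.

Dividing by $\alpha$ and letting $\alpha\to0$ along a sequence gives $\mean[T\mid Y]\ge G(x)$. For the last claim, take expectations with $\alpha=0.7$. Here $\mean[G(x)]=0$ and $0.49/(2\ln(10/3))>1/5$.
\end{proof}

The worst case constant uses the following consequence of Wald's identity~\cite{wald1947} and the data processing inequality. Sequential testing bounds of this type were applied to Monte Carlo estimation in~\cite{dagumklr2000}.

\begin{fact}
\label{FACT:wald}
If an algorithm halts under $P$ and $P'$, and $\mean_P[T]<\infty$, then the relative entropy of its output under $P$ with respect to its output under $P'$ is at most $\mean_P[T]\operatorname{KL}(P\|P')$.
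\end{fact}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{THM:normal} and~\ref{THM:langevin}]
Apply Lemma~\ref{LEM:lower} to each $x$ in a countable dense subset of $K$. This gives
\[
\mean[T\mid\hat\mu]\ge\max_{x\in K}\ip{\mu-x}{Z}/s,
\]
and the right side has mean $w/s$. Applying the lemma to a point farthest from $\mu$ gives $\mean[T]\ge R^2/(5s^2)$.

Next let $P$ be uniform on two points of $K$ at distance $D$, and let $P'$ give them probabilities $(1\pm\alpha)/2$. The means differ by $\alpha D/2$, so Fact~\ref{FACT:wald} gives
\[
\frac{\alpha^2D^2}{8s^2}\le-\frac12\ln(1-\alpha^2)\,\mean_P[T].
\]
Letting $\alpha\to0$ gives $\mean_P[T]\ge D^2/(4s^2)$.

For Theorem~\ref{THM:langevin}, take $U_x(y)=-\ip xy$ with $x$ in the unit ball. Then $Y_t/t$ is an exact normal estimate at scale $t^{-1/2}$, with $D=2$ and $w=\mean\|Z\|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{THM:general}]
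Take $1-\alpha=1/(2+A^*)$ in~\eqref{EQN:lower}, and divide by $\alpha$. Since $\alpha\ge1/2$ and $(1-\alpha)A(x)\le1$,
\[
\max_x\big\{G(x)+\tfrac12A(x)\big\}\le2\ln(2+A^*)\,\mean[T\mid Y]+\tfrac12 .
\]
Also $\mean[V]\le\max_x\mean[A(x)]\le5\,\mean[T]$. Taking expectations and adding gives the result.
\end{proof}

The setting of~\cite{huber2014} assumes only that the standard deviation is at most $c\mu$. Under that assumption alone there is no exact error law of any kind, so a further condition such as bounded range is necessary.

\begin{lemma}
Fix $c>0$. Suppose an algorithm halts with probability 1, and $\hat\mu/\mu$ has the same law, for all positive $X$ with standard deviation at most $c\mu$. Then $\hat\mu=0$ with probability 1.
\end{lemma}

\begin{proof}
Let $J$ have the common law, and suppose $\prob(J\ne0)>0$. On the input $X\equiv1$, there are $n$ and $m$ such that the event $\{T\le n,\ 0<|\hat\mu|\le m\}$ has probability $p>0$.

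Now let $X=1$ with probability $\alpha=c^2/(1+c^2)$, and $X=y>1$ otherwise. Then $\mu\ge(1-\alpha)y$, and the standard deviation is at most $y\sqrt{\alpha(1-\alpha)}=c(1-\alpha)y$. The first $n$ samples all equal 1 with probability $\alpha^n$, so
\[
\prob\Big(0<|J|\le\frac m{(1-\alpha)y}\Big)\ge p\alpha^n .
\]
The left side tends to 0 as $y\to\infty$, a contradiction.
\end{proof}

\section{Running time}
\label{SEC:time}

For a mean in the unit ball, the drift of the pool algorithm is the gradient of an explicit function. So the method of Beskos, Papaspiliopoulos, and Roberts~\cite{beskosr2005,beskospr2006} can run it with no discretization error. Count each arithmetic operation, comparison, elementary function, and uniform draw as one operation.

\begin{lemma}
For the unit ball of $\real^d$ there is an exact normal estimate at scale $s$ with $\mean[T]\le2/s^2+\sqrt d/s+2$ whose expected number of operations is polynomial in $d$ and $1/s$.
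\end{lemma}

\begin{proof}
Use $b(x)=x$, $t=s^{-2}$, and the ceiling of Lemma~\ref{LEM:convex} with $\eta=1$. The bound on $\mean[T]$ follows as in Theorem~\ref{THM:langevin}. Both $H$ and
\[
\ell_i=H+\ip{x_i}{y}-u\|x_i\|^2/2\ge1
\]
are functions of the time $u$ and the position $y$. The drift is $\nabla\psi$, where $\psi=-H+\sum_{i\in S}\ln\ell_i$.

Let $m=|S|+1$ and $g=\partial_u\psi+\frac12\Delta\psi+\frac12\|\nabla\psi\|^2$. Since $\|v_i\|\le2$ and $0\le\Delta H\le d$, it holds that $\|\nabla\psi\|\le2m$. For the same reasons, $|g|$ and $q(S)$ are at most $N=C_0m^2d$ for an absolute constant $C_0\ge4$.

One step is as follows. Draw an exponential time of rate $N$, and let $h$ be the smallest of this time, $1/N$, and $t-u$. Advance the diffusion by $h$ with the pool held fixed. If the exponential time was the smallest, select at most one jump, giving each jump probability equal to its rate divided by $N$. This is the usual thinning construction of the jumps.

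By Fact~\ref{FACT:girsanov} and It\^o's formula, the path during the step has density proportional to $\exp(\psi(u+h,Y_{u+h})-\int_u^{u+h}g\,dr)$ with respect to Brownian motion. Sample it by rejection. Propose a centered normal increment $z$ with covariance $h(1-1/(2d))^{-1}I$, and let $\phi=\psi(u+h,y+z)-\psi(u+h,y)$. Then
\[
|\phi|\le2m\|z\|\le\frac{\|z\|^2}{4hd}+4m^2hd\le\frac{\|z\|^2}{4hd}+1 .
\]
Accept $z$ with probability $\exp(\phi-\|z\|^2/(4hd)-1)$. By Jensen's inequality this is at least $e^{-3}$ on average. Then accept again with probability $\exp(-\int_u^{u+h}(g+N)\,dr)\ge e^{-2}$, where the integral is along a Brownian bridge from $y$ to $y+z$. To do so, generate the bridge only at the points of a Poisson process of rate $2N$, and reject at each point with probability $(g+N)/(2N)$. After any rejection, propose again with the same $h$.

So a step takes $O(N)$ operations on average. Before truncation at time $t$, its mean length is at least $(1-e^{-1})/N$, and these lengths add up to at most $t+1$. Since $N\le C_0(T+1)^2d$ throughout, the expected total is $O((t+1)d^2\,\mean[(T+1)^4])$. The two Poisson means in Lemma~\ref{LEM:main} are at most $2+2\|Y_t\|+t/2$ and $t/2$. Hence $\mean[(T+1)^4]=O((1+t+\sqrt{dt})^4)$.
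\end{proof}

\section{Summary}

For bounded inputs, randomization can remove every trace of the input distribution other than its mean. An exactly normal error at scale $s$ costs $\Theta(D^2/s^2+w/s)$ samples, with universal constants, for every set and every input. The same pool of reweighted samples gives exact paths of diffusions whose drift is an expectation, at order $t+\sqrt{dt}$ samples for convex Lipschitz potentials.

Three points are not settled here. The worst case bounds of Theorem~\ref{THM:normal} differ by a factor of up to 3. The bounds of Theorem~\ref{THM:general} differ by a logarithm. Finally, when the drifts depend on the path, the weight of a new sample involves an integral along the whole past, and only the number of samples has been bounded in that case.

\end{document}
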